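# Sharp and Universal Rates for Optimal Treatment Assignment in Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who wants to measure the effect of a demand response signal can treat only $k$ of $n$ users, each described by $p$ covariates. For Gaussian covariates, Li and Zhang showed that the best assignment has precision (inverse variance) of order at least $k^2\log(n/k)/n$. We show that the true order, for all $p<n$ and $k\le n/2$, is $\frac kn\left(n-p+k\log\frac nk\right)$. Up to a factor $1+o(1)$, the optimal precision is the same for all independent standardized covariates with bounded $2+\kappa$ moments, even when $p=n-1$. We compute its leading constant unless $k$, $p$ and $n-p$ are all proportional to $n$. Finally, one regression and one sort always attain a constant fraction of the optimum, and a fraction $1-1/e-o(1)$ when $\min(k,n-p)=o(n)$.

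## I. INTRODUCTION

A demand response (DR) program asks electricity customers to change their consumption when the grid is under stress. An operator can rely on such a program only if it knows how much a signal changes a customer's load. This effect is hard to measure, because signals are rationed and consumption depends on many other variables, called *covariates*.

How precisely can the effect be measured if the recipients are chosen as well as possible? Consider a linear model with $n$ users and $p$ Gaussian covariates. Without a budget, Bhat et al. [2] showed that the best precision is of order $n$, even for $p=n-1$. Li and Zhang [1] imposed a budget of $k$ signals, and their main result [1, Theorem 2] gives the rate $k^2\log(n/k)/n$. Its proof is a lower bound obtained at $p=n-1$. Other covariate distributions are examined there only by simulation.

Several other lines of work bear on this question. The recent formula for orthogonally invariant spin glasses [3] evaluates the Gaussian problem without budget or intercept, up to an additive error $o(n)$. Related Gaussian maxima over subsets are studied in [4]–[6]. For non-Gaussian data, Oymak and Tropp [7] and Montanari and Saeed [8] prove universality for random optimization problems, with errors that are small on the scale of the ambient dimension. Nguyen and Vu [9] show that the unit normal of a sub-Gaussian random hyperplane has asymptotically Gaussian coordinates, the largest of order $\sqrt{\log n/n}$.

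We treat all budgets and all dimensions, with vanishing *relative* error. Our contributions are the following.

1. We find the order of the optimal precision for every $(n,p,k)$. The rate in [1] is the true order exactly when $n-p=O(k\log(n/k))$.
2. We prove that the optimum is asymptotically independent of the covariate distribution, which may be discrete, skewed or heavy-tailed.
3. We give the leading constant whenever one of $k$, $p$, $n-p$ is $o(n)$. In the remaining regime we show that the optimum matches its Gaussian value, but we do not evaluate that value.
4. We give a sorting rule whose performance ratio is bounded below at every budget. The semidefinite relaxation in [1] has a guarantee of order $k/n$, although that guarantee does not use randomness of the covariates.

The main difficulty is that the normalized optimum can be as small as $\log n/n$, so an additive error $o(1)$ gives no information. We therefore reveal the covariates in two stages. The first stage shrinks the residual space while preserving the geometry of the assignments. After rescaling, the optimum is of constant size, and a replacement argument in the spirit of [7], [8] handles the second stage.

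Section II sets up the problem, and Section III records the random baseline. Section IV proves the main theorem. Section V analyzes the sorting rule, and Section VI concludes. The lemmas are proved in the appendix.

## II. PRELIMINARIES AND PROBLEM FORMULATION

As in [1], user $i$ consumes
$$y_i=\beta x_i+\gamma^Tz_i+\epsilon_i. \tag{1}$$
Here $x_i\in\{0,1\}$ indicates a signal, $z_i\in\mathbb R^p$ includes an intercept, and the noise is white with variance one. The matrix with rows $z_i^T$ is $Z=[X,\mathbf 1]$.

Fix $\kappa\in(0,1]$ and $B\ge2$. We call a random matrix *admissible* if its entries are independent, with mean zero, variance one and $\mathbb E|X_{ij}|^{2+\kappa}\le B$. The entries need not be identically distributed. We assume that $X$ is admissible. Only the column span of $Z$ matters, so invertible affine transformations of such covariates are also covered.

Write $P_V$ for the orthogonal projection onto a subspace $V$. Let $H=\mathbf 1^\perp$ and $K=H\cap\ker X^T$. The least squares estimator of $\beta$ has precision $\|P_Kx\|^2$, and we study
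$$M=\max\Big\{\|P_Kx\|^2:\ x\in\{0,1\}^n,\ \textstyle\sum_ix_i=k\Big\}. \tag{2}$$
Replacing $x$ by $\mathbf 1-x$ preserves the precision, so we take $1\le k\le n/2$ and $1\le p<n$.

Let $\varphi$ be the standard normal density and $z_\rho$ its upper $\rho$-quantile. Put
$$d=n-p,\qquad \rho=\frac kn,\qquad L=\log\binom nk,\qquad \Lambda=\frac{n\varphi(z_\rho)^2}{\rho(1-\rho)}. \tag{3}$$
We have $L\ge\log n$ and $k\log(n/k)\le L\le k\log(en/k)$. As $\rho\to0$, $\varphi(z_\rho)\sim\rho\sqrt{2\log(1/\rho)}$. Hence $\Lambda\sim2L$ when $\rho\to0$, and $\Lambda=\Theta(L)$ always. Define $s_*>d$ by
$$2I(s_*)=\Lambda,\qquad I(s)=\tfrac12\big(s-d-d\log(s/d)\big). \tag{4}$$
Since $0\le\log a\le2(\sqrt a-1)$ for $a\ge1$,
$$d+\Lambda\le s_*\le(\sqrt d+\sqrt\Lambda)^2. \tag{5}$$

Let $v=n\rho(1-\rho)$, and let $T\subset H$ be the set of unit vectors $(x-\rho\mathbf 1)/\sqrt v$ with $x$ feasible. Then $|T|=e^L$, and the normalized optimum is
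$$R=M/v=\max_{t\in T}\|P_Kt\|^2. \tag{6}$$

Throughout, $g$ is a standard Gaussian vector and $G$ is a standard Gaussian matrix with $d$ columns. For a finite nonempty set $A$, let
$$w(A)=\mathbb E\max_{t\in A}\langle g,t\rangle,\qquad W(A)=\mathbb E\max_{t\in A}\|G^Tt\|.$$
We use the following standard facts [10], [11].

- **(G1)** A 1-Lipschitz function of $g$ has variance at most one. It exceeds its mean by $a$ with probability at most $e^{-a^2/2}$. On the unit sphere in dimension $m$, the two-sided bound is $2e^{-cma^2}$.
- **(G2)** (Sudakov–Fernique.) If one centered Gaussian process has larger $L^2$ increments than another, it has a larger expected maximum.
- **(G3)** For $d\le m$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+a$ of $\sqrt m$ with probability at least $1-2e^{-a^2/2}$.
- **(G4)** $\mathbb P(\chi_d^2\ge s)\le e^{-I(s)}$ for $s\ge d$, and $\mathbb P(\chi_d^2\le s)\le e^{-I(s)}$ for $0<s\le d$.

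For a set $A$ of unit vectors, (G1) and (G2) give the familiar Chevet–Gordon bounds
$$\max\{\sqrt{d-1},w(A)\}\le W(A)\le\sqrt d+w(A)\le\sqrt d+\sqrt{2\log|A|}. \tag{7}$$

Constants $c,C>0$ depend only on $\kappa$ and $B$ unless stated otherwise. We set $r=1+\kappa/2$ and $\alpha=(1-1/r)^2$. The abbreviation w.h.p. means "with probability tending to one." Limits are taken as $n\to\infty$ along arbitrary sequences of $p$, $k$ and admissible laws, so they are uniform in these choices. In proofs we pass to subsequences along which $\rho$, $d/n$ and $d/L$ converge in $[0,\infty]$.

## III. RANDOM ASSIGNMENT

The baseline is the fixed-budget form of [1, Theorem 1]. We record it because the identity behind it is needed later.

**Proposition 1.** *For every subspace $V\subset H$,*
$$\frac1{|T|}\sum_{t\in T}\|P_Vt\|^2=\frac{\dim V}{n-1}. \tag{8}$$
*In particular, $d/(n-1)\le R\le1$.*

Thus, when $Z$ has full rank, a uniformly random assignment has mean precision asymptotic to $\rho(1-\rho)d$.

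*Proof.* The matrix $|T|^{-1}\sum_t tt^T$ commutes with all permutations, annihilates $\mathbf 1$ and has trace one. It therefore equals $P_H/(n-1)$. Finally, $\dim K\ge d$. ∎

## IV. OPTIMAL ASSIGNMENT

We first bound the precision of every assignment from above. We then find the asymptotic value of the optimum.

### A. Optimal Rate

For $d\le m\le n-1$, let $K_m$ be the subspace of $H$ orthogonal to the first $n-1-m$ columns of $X$. Thus $K=K_d\subset K_m$. Let $\mathcal E_m$ be the event that $\dim K_m=m$.

**Lemma 1.** *We have $\mathbb P(\mathcal E_m^c)\le Ce^{-cm}$ and $\mathbb P(\mathcal E_d)\to1$. For every unit $t\in H$ and real $1\le\ell\le m$,*
$$\mathbb E\big[\|P_{K_m}t\|^{2\ell};\mathcal E_m\big]\le\Big(\frac{m+1}{n}\Big)^{\ell}\exp\big(C\ell(\ell/m)^\alpha\big). \tag{9}$$

High moments are available despite the heavy tails, because adding a covariate can only shorten a residual.

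**Proposition 2.** $(\mathbb ER^2)^{1/2}\le C(d+L)/n$.

*Proof.* Let $m=\lceil C_1(d+L)\rceil$. Since $L\ge\log n$, we can fix $C_1\ge2$ so that $e^{-cm}\le n^{-2}$. If $m\ge n$, use $R\le1$. Otherwise, Jensen's inequality and (9) with $\ell=m$ give
$$\mathbb ER^2\le\Big(\sum_{t\in T}\mathbb E\big[\|P_{K_m}t\|^{2m};\mathcal E_m\big]\Big)^{2/m}+Ce^{-cm}\le C(m/n)^2.\qquad∎$$

### B. Achievability of Optimal Rate

Let $\mu=\mu(n,p,k)$ be the value of $\mathbb EM$ when $X$ is standard Gaussian. Our main result is the following.

**Theorem 1.** *Uniformly over $1\le p<n$, $1\le k\le n/2$ and admissible $X$,*
$$\mathbb E\left|\frac M\mu-1\right|\to0,\qquad \mu=\Theta\left(\frac kn\Big(n-p+k\log\frac nk\Big)\right). \tag{10}$$
*If $\min(k,n-p)=o(n)$, then*
$$\mu\sim\rho(1-\rho)\,s_*. \tag{11}$$
*If $p=o(n)$, then $\mu\sim n\rho(1-\rho)$.*

We describe some consequences before turning to the proof. The equivalences below hold in probability.

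- If $n-p\ll k\log(n/k)$, then $M\sim n\varphi(z_\rho)^2$. This is $n/(2\pi)$ for $k=n/2$. For $k=o(n)$ it is asymptotic to $2k^2\log(n/k)/n$, which identifies the constant in [1].
- If $n-p\gg k\log(n/k)$, then $M\sim k(n-p)/n$. This is of larger order than the rate in [1], and random assignment is asymptotically optimal.
- If $n-p$ and $k\log(n/k)$ are comparable and $o(n)$, optimization improves on random assignment by the factor $s_*/d$.
- If $k=1$ and $p=n-1$, the unit vector $u$ spanning $K$ satisfies $\|u\|_\infty\sim\sqrt{2\log n/n}$. In the model without intercept, [9] obtains this order under sub-Gaussian tails.

The proof uses three lemmas. The first shows that the early columns of $X$ do little more than rescale the assignments.

**Lemma 2.** *Fix a sufficiently large $\omega$, and suppose that $m=\lceil\omega(d+L)\rceil\le n-1$. Write $t'=\sqrt{(n-1)/m}\,P_{K_m}t$ and $A'=\{t':t\in A\}$. Then w.h.p. $\mathcal E_m$ holds, $\|t'\|\le2$ for all $t\in T$, and*
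$$W(A')\le W(A)+\delta\quad\text{for all nonempty }A\subset T,\qquad W(T')\ge W(T)-\delta,$$
*where $\delta=C\omega^{-\alpha/4}\sqrt{d+L}$.*

The next lemma replaces the remaining columns by Gaussian ones. Its error depends on the dimension of $V$ and not on $n$.

**Lemma 3.** *Let $V\subset\mathbb R^n$ have dimension $m$, let $f:V\to\mathbb R$ be 1-Lipschitz, and let $X$ be an admissible $n\times q$ matrix with $q<m$. Put*
$$\Phi(X)=\max\{f(u):u\in V,\ \|u\|=1,\ X^Tu=0\}.$$
*If $\Gamma$ is an $n\times q$ standard Gaussian matrix, then $\mathbb E|\Phi(X)-\mathbb E\Phi(\Gamma)|\to0$ as $m\to\infty$. The convergence is uniform in $n,V,f,q$ and the law of $X$.*

The last lemma evaluates the Gaussian quantities.

**Lemma 4.** *We have $w(T)^2\sim\Lambda$. If $\min(k,d)=o(n)$, then $W(T)^2\sim s_*$.*

*Proof of Theorem 1.* Let $V$ have dimension $m\ge4d$, with $m\to\infty$. A uniform $d$-dimensional subspace $K'\subset V$ can be realized as the column span of $P_VG$. For $t\in V$, we then have $\|P_{K'}t\|^2=t^TG(G^TP_VG)^{-1}G^Tt$. If $A\subset V$ is finite and its elements have norm at most two, (G1) and (G3) give
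$$\sqrt m\max_{t\in A}\|P_{K'}t\|=\big(1+O(\sqrt{d/m})+o_P(1)\big)W(A)+O_P(1). \tag{12}$$

We claim that $\sqrt R=a_n+o_P(\sqrt{(d+L)/n})$ for numbers $a_n$ that do not depend on the law of $X$.

If $d+L=\Theta(n)$, this is Lemma 3 with $V=H$ and $f(u)=\max_{t\in T}\langle t,u\rangle$.

Suppose instead that $d+L=o(n)$. Choose $\omega$ and $m$ as in Lemma 2. Condition on the first $n-1-m$ columns, and assume that the conclusions of that lemma hold. Let $A\subset T$ be deterministic and nonempty. Apply Lemma 3 to $V=K_m$, the remaining $m-d$ columns, and $f(u)=\frac12\max_{t\in A'}\langle t,u\rangle$. Gaussian columns leave a uniform subspace of $V$, so (12) gives
$$\sqrt{n-1}\max_{t\in A}\|P_Kt\|=\sqrt m\max_{t\in A'}\|P_Kt\|=\big(1+O(\omega^{-1/2})\big)W(A')+o_P(\sqrt m).$$
For fixed $\omega$, the last term is $o_P(\sqrt{d+L})$. Insert Lemma 2 and (7), and let $\omega\to\infty$ after $n\to\infty$. Uniformly in $A$, we obtain
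$$\sqrt n\max_{t\in A}\|P_Kt\|\le W(A)+o_P(\sqrt{d+L}),\quad\text{with equality for }A=T. \tag{13}$$
This proves the claim.

By Proposition 2, $nR/(d+L)$ is uniformly integrable. Hence $\mathbb E|R-a_n^2|=o((d+L)/n)$. The same holds for Gaussian $X$, so
$$\mathbb E|R-\mu/v|=o\big((d+L)/n\big).$$
For Gaussian $X$, a uniform unit vector $u$ of $K$ is uniform on the sphere of $H$. Therefore
$$\mu/v\ge\Big(\mathbb E\max_{t\in T}\langle t,u\rangle\Big)^2\ge w(T)^2/n.$$
Together with Lemma 4 and Propositions 1 and 2, this gives $\mu/v=\Theta((d+L)/n)$ and proves (10).

If $d=o(n)$, then (11) follows from (12) with $V=H$ and Lemma 4. If $k=o(n)$ and $d=\Theta(n)$, then $L=o(d)$, and $s_*\sim d$ by (5). For Gaussian $X$, spherical concentration and a union bound give $\sqrt R\le\sqrt{d/(n-1)}+C\sqrt{L/n}$ w.h.p. With Proposition 1, this again yields (11). The case $p=o(n)$ follows directly from Proposition 1. ∎

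## V. A TRACTABLE ALTERNATIVE

For $p=n-1$, Li and Zhang [1] solve (2) by sorting the null vector of $Z^T$. For general $p$, we sort a random null vector. This is a form of Gaussian rounding [12] that needs no semidefinite program.

> **Algorithm 1: Sorting a random residual.**
>
> **Input:** $Z$ and $k$.
>
> 1. Draw $g\sim N(0,I_n)$ and regress it on $Z$. Let $u=P_Kg/\|P_Kg\|$ be the normalized residual.
> 2. Find the $k$ largest entries and the $k$ smallest entries of $u$.
> 3. Treat the group whose entries have the larger sum in absolute value.

**Theorem 2.** *Let $\widehat M$ be the precision attained by Algorithm 1. There is an absolute constant $c_0>0$ such that $\widehat M\ge c_0M$ w.h.p., for all $p$, $k$ and admissible $X$. If $\min(k,n-p)=o(n)$, then*
$$\frac{\widehat M}{M}\ge1-\frac{\log(s_*/d)}{s_*/d}-o_P(1)\ge1-\frac1e-o_P(1).$$

In particular, the algorithm is asymptotically optimal when $d/L$ tends to zero or infinity. Table I evaluates the limiting formulas between these extremes.

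**Table I.** Limiting fraction of the optimal precision when $\min(k,n-p)=o(n)$.

| $s_*/d$ | $1.5$ | $e$ | $5$ | $20$ |
|---|---|---|---|---|
| Random assignment (mean) | 0.667 | 0.368 | 0.200 | 0.050 |
| Algorithm 1 (guarantee) | 0.730 | 0.632 | 0.678 | 0.850 |

*Proof of Theorem 2.* Let $\hat t\in T$ correspond to the output, and put $\hat s=n\|P_K\hat t\|^2$. Then $\widehat M=\rho(1-\rho)\hat s$. We work on $\mathcal E_d$, which holds w.h.p.

Given $X$, the line through $u$ has the same law as the null space left after appending $d-1$ independent Gaussian covariates. Theorem 1 with $p=n-1$ therefore gives
$$n\langle\hat t,u\rangle^2=n\max_{t\in T}\langle t,u\rangle^2=(1+o_P(1))\Lambda. \tag{14}$$
Thus $\hat s\ge(1-o_P(1))\Lambda$.

If $d\to\infty$, then $\|P_Kg\|^2/d\to1$ in probability. A union bound, given $X$, shows that w.h.p.
$$\langle t,P_Kg\rangle^2\le(2+o(1))L\|P_Kt\|^2\quad\text{for all }t\in T.$$
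Comparing with (14), we get $\hat s\ge(1-o_P(1))\,d\Lambda/(2L)$. These two lower bounds and (10) prove the first assertion.

For the second, (4) gives $(d+\Lambda)/s_*=1-\log(s_*/d)/(s_*/d)$. It therefore suffices to show that $\hat s\ge(1-o_P(1))(d+\Lambda)$. The two lower bounds do this when $d/L\to0$ or $d/L\to\infty$. It remains to treat $d=\Theta(L)=o(n)$, where $\Lambda\sim2L$.

We first count the assignments of high precision. Fix $\eta>0$ and the ratio $s/d\ge1$. We claim that w.h.p.
$$\#\{t\in T:n\|P_Kt\|^2\ge s\}\le e^{L-I(s)+\eta d}. \tag{15}$$
This is trivial if $I(s)\le\eta d$. Otherwise, let $A$ consist of $\lceil e^{I(s)-\eta d}\rceil$ uniform samples from $T$, independent of each other and of $X$. Since $I'\le1/2$, (G4) and (G1) give $W(A)\le\sqrt{s-\eta d}+2$ for large $n$. By (13), w.h.p. $A$ misses the set in (15). But whenever (15) fails, $A$ meets that set with conditional probability at least $1-1/e$. This proves the claim.

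Next, condition on $X$. The square of one coordinate of a uniform unit vector in $\mathbb R^d$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Hence $n\|P_Kt\|^2\le s$ implies
$$\mathbb P\big(n\langle t,u\rangle^2\ge a\mid X\big)\le(1-a/s)_+^{(d-1)/2}\qquad(a>0).$$

Fix a small $\epsilon>0$, so that $s_1=2L+(1-\epsilon)d>d$. Cover $[0,s_1]$ by the finitely many intervals $[s,s+\eta d]$ with $s=d,d+\eta d,\ldots\le s_1$, extending the first interval down to zero. Consider those $t$ for which $n\|P_Kt\|^2$ lies in a given interval. On the event (15), the conditional expected number of them with $n\langle t,u\rangle^2\ge2L-\eta d$ is at most
$$e^{L-I(s)+\eta d}\Big(1-\frac{2L-\eta d}{s+\eta d}\Big)_+^{(d-1)/2}. \tag{16}$$
For $s>2L$, we have the identity
$$L-I(s)+\tfrac d2\log(1-2L/s)=-I(s-2L).$$
Let $n\to\infty$ and then $\eta\to0$. Uniformly over $s\in[d,s_1]$, the $d$-th root of (16) differs by a vanishing amount from $e^{-I(s-2L)/d}$, which we read as zero when $s\le2L$. Since $s-2L\le(1-\epsilon)d$, this quantity is below one by a fixed margin.

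So (16) tends to zero for small fixed $\eta$. By (14), $\hat s>s_1$ w.h.p. Letting $\epsilon\to0$ completes the proof. ∎

## VI. CONCLUSION

The best precision under a budget is governed by two quantities: the residual dimension $n-p$ and the entropy $\log\binom nk$ of the assignments. To first order, it does not depend on the law of the covariates within the admissible class. Sorting a random residual attains a fixed fraction of it. We have not evaluated the constant when $k$, $p$ and $n-p$ are all proportional to $n$. We also leave open whether finite variance alone suffices.

## APPENDIX

### A. Moment and Small Ball Estimates

Let $\xi$ be an admissible column, and let $V$ have dimension $m$. Then
$$\mathbb E|\langle\xi,u\rangle|^{2r}\le C\|u\|^{2r},\qquad \mathbb E\big|\|P_V\xi\|^2/m-1\big|\le Cm^{1/r-1}. \tag{17}$$
The first bound is Rosenthal's inequality. For the second, we use the von Bahr–Esseen inequality [13]: independent centered variables satisfy $\mathbb E|\sum Y_i|^r\le2\sum\mathbb E|Y_i|^r$. It bounds the $L^r$ norm of $\sum_i(P_V)_{ii}(\xi_i^2-1)$ by $Cm^{1/r}$. The off-diagonal part of $\xi^TP_V\xi$ has second moment at most $2m$.

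Next we use the Fourier and Brascamp–Lieb method of [14]. By Taylor expansion, there is $a_0=a_0(\kappa,B)>0$ such that $|\mathbb Ee^{\mathrm iaX_{ij}}|\le e^{-a^2/4}$ for $|a|\le a_0$. For admissible $X$ and deterministic $b$, we claim that
$$\mathbb Ee^{-\|P_VXb\|^2/2}\le\big(\mathbb E\psi_b(\zeta)\big)^m,\qquad \psi_b(z)=\exp\Big(-\frac{z^2}4\sum_{j:\,|zb_j|\le a_0}b_j^2\Big), \tag{18}$$
where $\zeta\sim N(0,1)$.

To see this, let $c_i=\|P_Ve_i\|^2\le1$ and $v_i=P_Ve_i/\sqrt{c_i}$, omitting indices with $c_i=0$. Then $\sum c_iv_iv_i^T=P_V$ and $\sum c_i=m$. The left side of (18) equals $\mathbb Ee^{\mathrm i\langle P_Vg,Xb\rangle}$. Integrating over $X$ first bounds it by $\mathbb E\prod_i\psi_b(\langle g,v_i\rangle)^{c_i}$. The geometric Brascamp–Lieb inequality [15] states that
$$\int_V\prod_ih(\langle x,v_i\rangle)^{c_i}\,dx\le\Big(\int_{\mathbb R}h\Big)^m\qquad(h\ge0).$$
Taking $h=\psi_b\varphi$ proves (18).

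If $1/2\le\|b\|\le2$, then $\psi_b(z)\le e^{-z^2/16}$ for $|z|\le a_0/2$. Hence $\mathbb E\psi_b(\zeta)\le e^{-c_*}$ for a constant $c_*>0$. Markov's inequality gives
$$\mathbb P\big(\|P_VXb\|^2\le c_*m\big)\le e^{-c_*m/2}. \tag{19}$$

### B. Proof of Lemma 1

Condition on the columns defining $V=K_l$, assume $\mathcal E_l$, and let $\xi$ be the next column. The dimension fails to drop only if $P_V\xi=0$. By (19), this has probability at most $e^{-c_*l/2}$. Summing over $l>m$ gives the first claim.

If $P_Vt\ne0$, put $Y=\langle\xi,P_Vt\rangle^2/\|P_Vt\|^2$ and $D=\|P_V\xi\|^2/l$. With the convention $0/0=0$,
$$\|P_{K_{l-1}}t\|^2=\|P_Vt\|^2\Big(1-\frac Y{lD}\Big).$$
Let $a=\ell/l\in[1/l,1]$, let $b\ge1$, and put $\bar Y=\min(Y,b)$. Then
$$\Big(1-\frac Y{lD}\Big)^\ell\le e^{-a\bar Y/\max(D,1)}\le1-a\bar Y+ab|D-1|+a^2bY.$$
By (17) and $\mathbb EY=1$, the expectation is at most $1-a+Ca(b^{1-r}+ba^{1-1/r})$. The choice $b=a^{-(r-1)/r^2}$ makes this at most $\exp(-a+Ca^{1+\alpha})$. We iterate over $l=n-1,\ldots,m+1$ and use
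$$\sum_{l=m+1}^{n-1}\frac1l\ge\log\frac n{m+1},\qquad \sum_{l>m}l^{-1-\alpha}\le Cm^{-\alpha}.$$
This proves (9).

It remains to show that $\mathbb P(\mathcal E_d)\to1$, and we may assume $d<\sqrt n$. Apply (9) with $\ell=m=\lceil\sqrt n\rceil$ to the normalized vectors $P_He_i$. By a union bound, w.h.p. every unit $u\in K_m$ has $\|u\|_\infty\le Cn^{-1/4}$. For deterministic vectors of this kind, Lyapunov's central limit theorem gives $\mathbb P(\langle\xi,u\rangle=0)\le\delta_n$, where $\delta_n\to0$. Hence
$$\mathbb P(\mathcal E_d^c)\le o(1)+\sum_{l\ge1}\min(\delta_n,e^{-c_*l/2})\to0.\qquad∎$$

### C. Proof of Lemma 2

Apply (9) with $\ell=m/\sqrt\omega$ to the normalized nonzero vectors $t_1\pm t_2$, where $t_1,t_2\in T$. There are at most $2e^{2L}$ of them. For each one, the probability that $\mathcal E_m$ holds and its squared projection exceeds
$$\frac{m+1}n\exp\big(C\omega^{-\alpha/2}+3\omega^{-1/2}\big)$$
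is at most $e^{-3m/\omega}\le e^{-3L}$. So w.h.p. $\mathcal E_m$ holds and
$$\|t_1'\pm t_2'\|^2\le(1+\epsilon)\|t_1\pm t_2\|^2\quad\text{for all }t_1,t_2\in T, \tag{20}$$
where $\epsilon=C\omega^{-\alpha/2}<1$. In particular, $\|t'\|^2\le1+\epsilon$. We fix such a realization.

For unit $a_1,a_2\in\mathbb R^d$ with inner product $\theta$,
$$\mathbb E(t_1^TGa_1-t_2^TGa_2)^2=\frac{1+\theta}2\|t_1-t_2\|^2+\frac{1-\theta}2\|t_1+t_2\|^2. \tag{21}$$
Thus (20) and (G2) give $W(A')\le\sqrt{1+\epsilon}\,W(A)$. With (7), this is the upper bound.

For the lower bound, (8) says that $\|t'\|^2$ has average one. Apply Markov's inequality to $1+\epsilon-\|t'\|^2\ge0$. It shows that $T_0=\{t:\|t'\|^2\ge1-\epsilon\}$ contains at least half of $T$. On $T_0$, the parallelogram law and (20) give
$$\|t_1'\pm t_2'\|^2\ge\|t_1\pm t_2\|^2-8\epsilon.$$
Replace each $t'$ by $(t',2\sqrt\epsilon\,e_t)\in\mathbb R^n\oplus\mathbb R^{T_0}$. All sums and differences are now at least as long as those in $T_0$. By (21), (G2) and (7),
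$$W(T_0)\le W(T')+2\sqrt\epsilon\,(\sqrt d+\sqrt{2L}).$$

Finally, by permutation symmetry, a uniformly chosen maximizer of $\|G^Tt\|$ is uniform on $T$. Hence
$$\Delta=\max_{t\in T}\|G^Tt\|-\max_{t\in T_0}\|G^Tt\|$$
vanishes with probability at least $1/2$. By (G1), $(\mathbb E\Delta)^2/2\le\operatorname{Var}\Delta\le4$. Thus $W(T)\le W(T_0)+3$. The constant is absorbed into $\delta$ because $L\to\infty$. ∎

### D. Proof of Lemma 3

We first need a singular value bound. Its proof combines the splitting of the sphere in [16] with the random rounding of [17].

**Lemma 5.** *Fix $\epsilon\in(0,1/2)$. In the setting of Lemma 3, suppose that $1\le q\le(1-\epsilon)m$. Then w.h.p. $\|P_VX\|_F^2\le2mq$, and $\|P_VXb\|\ge c_\epsilon\sqrt m\,\|b\|$ for all $b\in\mathbb R^q$.*

*Proof.* The first assertion follows from (17). For the second, append Gaussian columns so that $q=\lfloor(1-\epsilon)m\rfloor$. Put $Q=P_VX$, and work on the event $\|Q\|_F^2\le2mq$.

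Round the coordinates of $b$ independently to adjacent multiples of $\eta/\sqrt q$, preserving their means. The result $b'$ satisfies
$$\|b'-b\|\le\eta,\qquad \mathbb E\|b'\|_1=\|b\|_1,\qquad \mathbb E\|Qb'\|^2\le\|Qb\|^2+\frac{\eta^2\|Q\|_F^2}{4q}. \tag{22}$$
The number of $z\in\mathbb Z^q$ with $\|z\|_1\le aq$ is at most $(e^{\theta a}\coth(\theta/2))^q$ for every $\theta>0$. It is therefore at most $(Ca)^q$ for $a\ge1$, and at most $e^{c_*q/4}$ for small $a$.

Choose a small constant $\eta_1$, and then $\eta\le\eta_1^2/2$. Suppose that some unit $b$ has $\|Qb\|^2\le\eta^2m/2$.

If $\|b\|_1\le\eta_1^2\sqrt q$, round with parameter $\eta_1$. By Markov's inequality, some outcome has
$$\|b'\|_1\le3\eta_1^2\sqrt q,\qquad \tfrac12\le\|b'\|\le2,\qquad \|Qb'\|^2\le3\eta_1^2m\le c_*m.$$
At most $e^{c_*q/4}$ lattice points satisfy the first condition. By (19), w.h.p. none satisfies all three.

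Otherwise, round with parameter $\eta$. Some outcome has
$$\|b'\|_1\ge\eta_1^2\sqrt q/2,\qquad \|b'\|\le2,\qquad \|Qb'\|^2\le\eta^2m.$$
Fix a lattice point satisfying the first two conditions. Its coordinates exceeding $q^{-1/4}$ in absolute value contribute at most $4q^{1/4}$ to $\|b'\|_1$. So, for large $m$, the other coordinates have Euclidean norm at least $\sigma=\eta_1^2/3$. It follows that
$$\mathbb E\psi_{b'/\eta}(\zeta)\le\mathbb Ee^{-\zeta^2\sigma^2/(4\eta^2)}+\mathbb P(|\zeta|>a_0\eta q^{1/4})\le2\eta/\sigma.$$
By (18), the third condition has probability at most $(4\eta/\sigma)^m$. There are at most $(C/\eta)^q$ candidates, so the union bound is $(C\eta^\epsilon/\sigma)^m$. This tends to zero for small $\eta$. ∎

We now prove Lemma 3. Separating out the large coordinates follows [7], and the polynomial approximation in Step 3 follows [8]. We may assume that $q\ge1$ and $f(0)=0$, so $|\Phi|\le1$. In Steps 1–4 we assume $q\le(1-\epsilon)m$ for a fixed $\epsilon\in(0,1/2)$.

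*Step 1: a penalized problem.* Fix $\eta\in(0,1/2)$ and an orthonormal basis of $V$. Let $\mathcal N$ consist of the points of $(\eta/\sqrt m)\mathbb Z^m\subset V$ with norm in $[1-\eta,1+\eta]$. Then $|\mathcal N|\le(C/\eta)^m$. Define
$$F=\max_{u\in\mathcal N}\Big\{f(u)-\frac{\|X^Tu\|^2}{\eta m}\Big\}.$$
Work on the event of Lemma 5. Rounding an optimizer of $\Phi$ as in (22), now in dimension $m$, gives $F\ge\Phi-2\eta$.

Conversely, let $u\in\mathcal N$ have distance $\Delta$ from $V\cap\ker X^T$. Then $\|X^Tu\|\ge c_\epsilon\sqrt m\,\Delta$, and $u$ is within $2\Delta+\eta$ of a feasible unit vector. Its penalized value is at most
$$\Phi+\eta+2\Delta-c_\epsilon^2\Delta^2/\eta\le\Phi+\eta+\eta/c_\epsilon^2.$$
Thus $|F-\Phi|\le C_\epsilon\eta$ w.h.p. It suffices to show, for each fixed $\eta$, that $F$ is within $o_P(1)$ of a number independent of the law of $X$. Constants in Steps 2–4 may depend on $\eta$.

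*Step 2: fixing the large coordinates.* Let $\tau=m^{-1/4}$. For $u\in\mathcal N$, let $J=\{i:|u_i|>\tau\}$ in the standard coordinates of $\mathbb R^n$. Write $u_J$ for $u$ with the coordinates outside $J$ set to zero. We have $|J|\le4\sqrt m$. Since $|u_i|\le2\|P_Ve_i\|$ and $\sum_i\|P_Ve_i\|^2=m$, all such $J$ lie in one fixed set of at most $4m^{3/2}$ indices.

Let $\bar u$ be $u_J$ rounded toward zero to multiples of $\tau^2$. It has support $J$, and $\|u_J-\bar u\|\le2\tau$. Grouping points by $\bar u$ divides $\mathcal N$ into $e^{O(\sqrt m\log m)}=e^{o(m)}$ classes. Let $F_{\mathcal C}$ be the penalized maximum over a class $\mathcal C$.

Delete the penalty of column $\xi_j$, and call the new maximum $F_{\mathcal C}^{(j)}$. It has an optimizer $u^{(j)}$ independent of $\xi_j$, and
$$0\le m\big(F_{\mathcal C}^{(j)}-F_{\mathcal C}\big)\le\langle\xi_j,u^{(j)}\rangle^2/\eta.$$
Let $\mathbb E_j$ denote expectation given the first $j$ columns, and put $A_j=m\,\mathbb E_j(F_{\mathcal C}^{(j)}-F_{\mathcal C})\ge0$. The martingale differences of $mF_{\mathcal C}$ are $\mathbb E_{j-1}A_j-A_j$, and $\mathbb E_{j-1}A_j^r\le C$ by (17). Since $e^{-x}\le1-x+x^r$ for $x\ge0$,
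$$\mathbb E\exp\big(\theta m(F_{\mathcal C}-\mathbb EF_{\mathcal C})\big)\le e^{C\theta^rm}\qquad(\theta>0).$$
Summing over classes and applying Jensen's inequality gives
$$\mathbb E\max_{\mathcal C}(F_{\mathcal C}-\mathbb EF_{\mathcal C})_+\le o(1)/\theta+C\theta^{r-1}.$$
As $\theta$ is arbitrary, the left side tends to zero. For a class of largest mean, the positive and negative deviations have equal expectations. Therefore
$$\mathbb E\Big|F-\max_{\mathcal C}\mathbb EF_{\mathcal C}\Big|\to0.$$
It remains to show that $\mathbb EF_{\mathcal C}$ is independent of the law of $X$, up to an error $o(1)$ that is uniform in $\mathcal C$.

*Step 3: replacing the small coordinates.* Fix a class, and take $\Gamma$ independent of $X$, with columns $g_j$. We replace each $a_j(u)=\langle\xi_j,u\rangle$ by
$$a_j'(u)=\langle\xi_j,\bar u\rangle+\langle g_j,u_{J^c}\rangle.$$
First replace the maximum by $(\lambda m)^{-1}\log\sum_{u\in\mathcal C}\exp(\lambda m\,\cdot)$, which costs at most $C/\lambda$. For fixed $\lambda$, exchanging one $a_j$ for $a_j'$ changes the expectation by $(\lambda m)^{-1}\mathbb E(\log U'-\log U)$. Here
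$$U=\int e^{-\lambda a_j(u)^2/\eta}\,d\nu(u),$$
$U'$ is defined with $a_j'$, and $\nu$ is a probability measure on $\mathcal C$ independent of $(\xi_j,g_j)$. We show that $\mathbb E(\log U'-\log U)\to0$ uniformly over deterministic $\nu$.

Jensen's inequality gives $0\le-\log U\le(\lambda/\eta)\int a_j^2\,d\nu$. By (17), $\log U$ is bounded in $L^r$, and likewise $\log U'$. We may therefore truncate the logarithm from below, and approximate the truncation uniformly on $[0,1]$ by a polynomial, at arbitrarily small cost. So it suffices to compare $\mathbb EU^l$ with $\mathbb E(U')^l$ for each fixed integer $l$.

Now $\mathbb EU^l$ is an average, over $u^1,\ldots,u^l\in\mathcal C$, of
$$\mathbb Eh\big(a_j(u^1),\ldots,a_j(u^l)\big),\qquad h(x)=e^{-\lambda\|x\|^2/\eta}.$$
The function $h$ has bounded derivatives. Replacing each $u_J^b$ by $\bar u$ costs $O(\tau)$. Next replace the entries of $\xi_j$ outside $J$ by Gaussians, one at a time. The first two moments agree, so Taylor's theorem bounds the total cost by
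$$O\Big(\sum_{b\le l}\sum_{i\notin J}|u_i^b|^{2+\kappa}\Big)=O(\tau^\kappa).$$
Both errors vanish. Summing over the $q\le m$ columns and then letting $\lambda\to\infty$ gives
$$\mathbb EF_{\mathcal C}=\mathbb E\max_{u\in\mathcal C}\Big\{f(u)-\frac{\|X^T\bar u+\Gamma^Tu_{J^c}\|^2}{\eta m}\Big\}+o(1). \tag{23}$$

*Step 4: the large coordinates.* By rotation invariance of $\Gamma$, the expectation on the right of (23) equals $\mathbb E\Psi(\|X^T\bar u\|/\sqrt m)$, where
$$\Psi(b)=\mathbb E\max_{u\in\mathcal C}\Big\{f(u)-\frac{\|b\sqrt m\,e_1+\Gamma^Tu_{J^c}\|^2}{\eta m}\Big\}.$$
The vectors $u_{J^c}$ have norm at most two and span at most $m$ dimensions. Hence $\mathbb E\max_u|\langle g_1,u_{J^c}\rangle|\le2\sqrt m$, and
$$|\Psi(b)-\Psi(b')|\le\big(|b^2-b'^2|+4|b-b'|\big)/\eta.$$
By (17) and the von Bahr–Esseen inequality, $\mathbb E\big|\|X^T\bar u\|^2-q\|\bar u\|^2\big|=o(m)$. Thus
$$\mathbb EF_{\mathcal C}=\Psi\big(\|\bar u\|\sqrt{q/m}\big)+o(1).$$
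The main term does not depend on the law of $X$. This proves the lemma for $q\le(1-\epsilon)m$.

*Step 5: small null spaces.* Suppose that $q>(1-\epsilon)m$. Let $S$ be the unit sphere of the subspace of $V$ orthogonal to the first $\lfloor(1-\epsilon)m\rfloor$ columns. Then $\min_Sf\le\Phi(X)\le\max_Sf$.

For Gaussian columns, this subspace is uniform and has dimension at most $\epsilon m+1$. Apply spherical concentration to a randomly rotated $\sqrt\epsilon$-net of size at most $(3/\sqrt\epsilon)^{\epsilon m+1}$. It shows that w.h.p. both extremes are within $C\sqrt{\epsilon\log(1/\epsilon)}$ of the mean of $f$ on the sphere of $V$, with $C$ absolute. Steps 1–4, applied to $f$ and $-f$, transfer this conclusion to $X$. Letting $\epsilon\to0$ completes the proof. ∎

### E. Proof of Lemma 4

The quantity $\sqrt v\,w(T)$ is the expected sum of the $k$ largest entries of $g$. It is at most
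$$kz_\rho+n\,\mathbb E(g_1-z_\rho)_+=n\varphi(z_\rho).$$
If $\rho$ has a positive limit, the law of large numbers gives asymptotic equality. If $\rho\to0$, take the largest entry from each of $k$ disjoint blocks of size $\lfloor n/k\rfloor$. The expected sum of these entries is asymptotic to $k\sqrt{2\log(n/k)}\sim n\varphi(z_\rho)$. Thus $w(T)^2\sim\Lambda$.

If $d/L$ tends to zero or infinity, the second assertion follows from (5) and (7). Otherwise $d=\Theta(L)$, $\rho\to0$ and $k=o(d)$. Define $s>d$ by $I(s)=L$, so that $s\sim s_*$. A union bound with (G4), followed by (G1), gives $W(T)^2\le(1+o(1))s$.

For the lower bound, we use a truncated second moment of likelihood ratios, as in [18]. We then strengthen it by concentration, as in [19].

Let $G_i$ be the rows of $G$, and put $\theta=(s/d-1)/k$. For a set $J$ of size $j\ge1$, let $Y_J=\|\sum_{i\in J}G_i\|^2/j$. Let $\mathbb P_J$ be the law obtained by adding one common independent $N(0,\theta I_d)$ vector to the rows in $J$. Its likelihood ratio with respect to the law of $G$ is
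$$\mathcal L_J=(1+j\theta)^{-d/2}\exp\Big(\frac{j\theta\,Y_J}{2(1+j\theta)}\Big),\qquad \mathcal L_\emptyset=1.$$

Fix $\epsilon\in(0,1)$. For $|S|=k$, let $\mathcal A_S$ be the event that $Y_S\ge(1-\epsilon)s$ and
$$Y_J\le(1+\epsilon)(1+|J|\theta)d\quad\text{for all nonempty }J\subset S.$$
Under $\mathbb P_S$, each $Y_J/(1+|J|\theta)$ with $J\subset S$ has law $\chi_d^2$. Hence $\mathbb P_S(\mathcal A_S^c)\le2^{k+1}e^{-c\epsilon^2d}\to0$. The function $I$ is convex, with $I(d)=0$ and $I(d+dk\theta)=L$. So on $\mathcal A_S$,
$$\log\mathcal L_J\le I(d+d|J|\theta)+\epsilon s\le|J|L/k+\epsilon s\qquad(J\subset S). \tag{24}$$

Put $U=e^{-L}\sum_{|S|=k}\mathcal L_S\mathbb 1_{\mathcal A_S}$, so that $\mathbb EU\to1$. Integrating out the rows outside $S$ and using (24) gives
$$\mathbb E[\mathcal L_S\mathbb 1_{\mathcal A_S}\mathcal L_{S'}]=\mathbb E[\mathcal L_S\mathbb 1_{\mathcal A_S}\mathcal L_{S\cap S'}]\le e^{\epsilon s+|S\cap S'|L/k}.$$
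The fraction of sets $S'$ with $|S\cap S'|=j$ is at most $\binom kj\rho^j$, and $e^{L/k}\le e/\rho$. Therefore $\mathbb EU^2\le e^{\epsilon s}(1+e)^k$. Since $k=o(s)$, the Cauchy–Schwarz inequality gives, for large $n$,
$$\mathbb P\Big(\max_{|S|=k}Y_S\ge(1-\epsilon)s\Big)\ge\mathbb P(U>0)\ge e^{-2\epsilon s}.$$
The function $\max_S\sqrt{Y_S}$ is 1-Lipschitz in $G$. By (G1), its mean is at least $\sqrt{(1-\epsilon)s}-2\sqrt{\epsilon s}$.

Finally, if $t\in T$ corresponds to the assignment $x$, then $x/\sqrt k=\sqrt{1-\rho}\,t+\sqrt\rho\,\mathbf 1/\sqrt n$. Hence
$$\mathbb E\max_{|S|=k}\sqrt{Y_S}\le W(T)+\sqrt{\rho d}.$$
Since $\rho\to0$ and $\epsilon$ is arbitrary, $W(T)^2\ge(1-o(1))s$. ∎
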